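# Nonparametric Errors-in-Variables Regression with One Bit of Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression on a variable measured with an independent additive error of unknown distribution. In place of a repeated measurement, we observe only whether the true regressor exceeds one threshold. Suppose that the regressor has a regular density that is positive at the threshold, and that the characteristic function of the error vanishes on no interval. We show that the entire regression function and both latent distributions are identified if certain half-line Fourier transforms have no common zero. This condition holds for generic regression functions and cannot be dropped. We then construct an estimator by linear least squares. For ordinarily smooth errors, and under smoothness, moment and bandwidth conditions, it has the same minimax rate and the same limiting distribution as the deconvolution estimator that knows the error distribution. The rate is a power of the sample size on classes where a conditionally unbiased repeated measurement can guarantee only a logarithmic rate. For monotone regression functions, and under further conditions on tails and zeros, identification extends to a logistic indicator with unknown slope.

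**Keywords:** Measurement error, Deconvolution, Wiener–Hopf factorization, Nonparametric regression.

**JEL codes:** C14, C21

# 1 Introduction

## 1.1 Motivation

When the regression disturbance is restricted only through its mean, a regression on a mismeasured variable cannot be recovered without side information. Fan & Truong (1993) take the error distribution as known and find the optimal convergence rates. Schennach (2004) replaces that knowledge by a second measurement, which need only be conditionally unbiased.

Her work raises two questions. How little side information is enough? How much precision is lost by not knowing the error distribution? Her Example 3 suggests that the loss can be severe. With a normal regressor and a Laplace error, her rate is logarithmic, while Fan and Truong's is a power of the sample size.

This paper shows that one bit per observation can be enough, with no first-order loss of precision. The bit records whether the true regressor exceeds a fixed threshold. For instance, reported schooling may come with a verified degree, and reported income with an administrative decision on eligibility. We establish three main results.

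1. The bit identifies the whole regression function and the distributions of the regressor and the error, under conditions on the zeros of Fourier transforms (Theorem 1). For regular densities, the main condition holds generically, and identification can fail without it (Theorem 2).
2. For ordinarily smooth errors and sufficiently smooth densities and regression functions, a least squares estimator attains the known-error minimax rate. Under the conditions of Section 3.4 it also has the known-error asymptotic variance (Theorems 3–5).
3. On the same classes, when the error is smooth of order greater than one, no estimator has better than a logarithmic rate if the bit is replaced by a repeated measurement with normal error (Theorem 4). One bit can thus be far more informative than a full second measurement.

Theorem 6 gives an identification result for a noisy bit. Proofs are collected in the Appendix.

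## 1.2 Background

Let $z=x^*+\Delta z$, where $x^*$ and $\Delta z$ are independent with characteristic functions $\phi_0$ and $\psi$. If an observed variable $w$ is mean independent of $\Delta z$ given $x^*$, then

$$E[we^{itz}]=\psi(t)\,E[we^{itx^*}].\tag{1}$$

Ratios of such moments are therefore free of $\psi$. Schennach takes $w$ to be an unbiased measurement of $x^*$ and obtains a differential equation for $\phi_0$. Solving it requires division by $\phi_0\psi$, which is very small when the density of $x^*$ is very smooth.

We take $w$ to be the indicator of a half-line. The resulting transform is analytic in a half-plane, and this gives identification. Moreover, cutting a density creates a jump. The transform then decays only as $1/|t|$, however smooth the density is, and this gives fast rates.

The closest earlier work is Pei & Shen (2017), who ask whether the distribution of $x^*$ is identified from $z$ and a threshold indicator. They give positive answers for bounded discrete variables under a rank condition, and for errors known to be normal. They also give a counterexample with unbounded discrete variables. We treat continuous regressors and errors of unknown form. Small & Rosenbaum (2009) call such indicators error-free milestones and use them in linear models. Davezies & Le Barbanchon (2017) rely on auxiliary observations of the true regressor. Manski & Tamer (2002) obtain bounds from interval data alone.

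For repeated measurements, Li & Vuong (1998), Comte & Kappus (2015) and Kurisu & Otsu (2022) derive rates under lower bounds on $|\phi_0|$, which we do not need. Delaigle, Hall & Meister (2008) obtain first-order equivalence with the known-error estimator for symmetric, identically distributed errors and a target smoother than the error. We require neither symmetry nor such an ordering. Other routes to identification use injective measurements (Hu & Schennach (2008)), fully independent disturbances (Schennach & Hu (2013)), or independent blocks of noise (Gassiat, Le Corff & Lehéricy (2022)).

Several of our tools are classical. Absence of common zeros is the usual identifying condition in multichannel blind deconvolution (Xu et al. (1995)). Equation (5) below is a Wiener–Hopf factorization (Krein (1962)). The use of the corona theorem to bound an operator below comes from operator theory (Arveson (1975)).

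# 2 Estimation Procedure

We observe $(y,d,z)$, where

$$y=g(x^*)+\Delta y,\qquad z=x^*+\Delta z,\qquad d=1(x^*>0)+\Delta d.\tag{2}$$

**Assumption 1** $E[\Delta y\mid x^*,\Delta z]=0$ and $E[\Delta d\mid y,x^*,\Delta z]=0$. The variables $x^*$ and $\Delta z$ are independent, and $E[(1+|y|)(1+|d|)]<\infty$.

The leading case is $\Delta d=0$. Misclassification at known constant rates is covered by an affine transformation of the report. The location of $\Delta z$ is unrestricted, so placing the threshold at zero simply measures $x^*$ from the threshold.

For $k=0,1$ and real $t$, define

$$m_k^+(t)=E[y^kd\,e^{itz}],\qquad m_k^-(t)=E[y^k(1-d)e^{itz}],\qquad m_k=m_k^++m_k^-.$$

Define $\phi_k^\pm$ and $\phi_k$ in the same way with $x^*$ in place of $z$. Assumption 1 gives

$$m_k^\pm=\psi\phi_k^\pm,\qquad \phi_k^+(t)=E[g(x^*)^k1(x^*>0)e^{itx^*}],\tag{3}$$

and similarly for $\phi_k^-$ with $1(x^*\le0)$.

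Let $\mathbb C^+$ and $\mathbb C^-$ be the closed upper and lower half-planes. The vector $\phi^\pm=(\phi_0^\pm,\phi_1^\pm)$ extends to a bounded continuous function on $\mathbb C^\pm$ that is analytic in the interior.

**Assumption 2** For some $\delta>0$, $(1+|t|)\,|\phi^\pm(t)|\ge\delta$ for all $t\in\mathbb C^\pm$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\psi$ vanish on no interval. Then every model of the form (2) that satisfies Assumption 1 and generates the same $m_k^\pm$ has the same distribution of $x^*$, the same distribution of $\Delta z$ and, almost surely, the same $g$. The variable $y$ may be a vector.*

The competing model need not have densities or satisfy Assumption 2. The next result describes how restrictive that assumption is.

**Assumption 3** $x^*$ has a density $f$ that is absolutely continuous on each open half-line, with integrable derivative and with $f(0+),f(0-)>0$.

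**Theorem 2** *Let Assumptions 1 and 3 hold.*

*(i) Assumption 2 holds if and only if $\phi_0^+,\phi_1^+$ have no common zero in $\mathbb C^+$ and $\phi_0^-,\phi_1^-$ have none in $\mathbb C^-$.*

*(ii) Let $y$ be scalar and $E|yx^*|<\infty$. There are bounded functions $\gamma_1,\gamma_2$, depending only on $f$, such that Assumption 2 holds for the regression function $g+\epsilon_1\gamma_1+\epsilon_2\gamma_2$ for all $(\epsilon_1,\epsilon_2)$ outside a compact set of Lebesgue measure zero.*

*(iii) Let $f$ be nondecreasing on $(-\infty,0)$ and nonincreasing on $(c,\infty)$, where $c\ge0$ and $P(x^*>c)>0$. If $c=0$, Assumption 2 holds for every $g$. If $c>0$, it holds for every $g$ once $1(x^*>c)$ is included as a component of $y$.*

*(iv) Let $\Delta d=0$ and $y\in\{0,1\}$. Let $g$ be bounded away from $0$ and $1$, locally absolutely continuous on each open half-line, and nonconstant on at least one of them. Suppose that $x^*$ and $\Delta z$ have positive densities, each satisfying $p(v)\le Cp(v')(1+|v-v'|)^J$ for some $C,J$ and all $v,v'$. If a common zero as in (i) lies off the real line, then $g$ is not identified by the distribution of $(y,d,z)$.*

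By (iii), a report in three brackets suffices for every regression function when $f$ is unimodal with its mode in the middle bracket. The tail condition in (iv) is satisfied by Student densities. We do not claim necessity for light tails or for common zeros on the real line.

The number of points at which Assumption 2 could fail is observable. When it is zero, there is a counterpart to Schennach's closed-form solution.

**Proposition 1** *Let Assumptions 1 and 3 hold and let $m_0^\pm$ have no real zero. Put*

$$G(t)=\frac{(1-it)\,m_0^+(t)}{(1+it)\,m_0^-(t)},\qquad t\in\mathbb R.\tag{4}$$

*The winding number of $G$ about the origin equals the number of zeros of $\phi_0^+$ in $\mathbb C^+$ plus that of $\phi_0^-$ in $\mathbb C^-$, counted with multiplicity. If it is zero, then for $\operatorname{Im}t>0$,*

$$\phi_0^+(t)=\frac{C}{1-it}\exp\left(\frac1{2\pi i}\int\frac{(t-i)\ln G(s)}{(s-t)(s-i)}\,ds\right),\tag{5}$$

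*where $\ln G$ is a continuous branch and $C$ is fixed by $\phi_0^+(0)=E[d]$. The boundary values of (5) give $\psi=m_0^+/\phi_0^+$.*

Our estimator does not require the winding number to vanish. It rests on the following property of the correct filter $u=1/\psi$. Deconvolving the whole population and then cutting it at zero gives the same result as deconvolving the group above the threshold. We choose the filter that comes closest to having this property in the sample.

From now on $y$ is scalar. For square-integrable $F$, let $P_+F$ be obtained by inverting the Fourier transform, setting the result to zero on the negative half-line, and transforming back. Let $\hat m_k$ and $\hat m_k^+$ be the sample analogues of $m_k$ and $m_k^+$.

**Assumption 4** The function $\kappa$ is real, even, bounded, supported in $[-1,1]$, and equal to one near the origin.

**Definition 1** *For a bandwidth $h\le1$, let $T=1/h$. Let $\hat u$ minimize*

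$$\sum_{k=0}^1\int_{-T}^T\left|P_+[u\hat m_k]-u\hat m_k^+\right|^2dt+\left|\int_{-1}^1(1-|t|)\,u\hat m_0\,dt-1\right|^2\tag{6}$$

*over square-integrable complex functions $u$ vanishing outside $[-T,T]$. Set*

$$\hat g(x_0)=\frac{\sum_jy_j\hat K(z_j-x_0)}{\sum_j\hat K(z_j-x_0)},\qquad \hat K(v)=\frac1{2\pi}\int\kappa(ht)\,\hat u(t)\,e^{itv}dt.\tag{7}$$

*If there is no unique minimizer, or if the denominator vanishes, set $\hat g(x_0)=0$.*

This is a linear least squares problem, and $h$ is its only tuning parameter. The last term of (6) fixes the scale of $\hat u$, which cancels in (7). The criterion is invariant under $u(t)\mapsto\overline{u(-t)}$, so a unique minimizer yields a real $\hat K$.

Write $K^\circ$ and $g^\circ$ for (7) with $1/\psi$ in place of $\hat u$. Then $g^\circ$ is the infeasible estimator of Fan & Truong (1993).

# 3 Asymptotic Properties

We first bound the difference between $\hat g$ and $g^\circ$. The convergence rate and the limiting distribution follow from that bound.

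## 3.1 Regularity Conditions

Write $f_0=f$ and $f_1=gf$, and let $L$ be a finite constant.

**Assumption 5** The observations are iid, $E[(1+y^2)(1+d^2)]\le L$ and $E[(1+|y|)(1+|d|)|z|]\le L$. The variable $z$ has a density $p$ with $E[1+y^2\mid z]\,p(z)\le L$.

**Assumption 6** For $k=0,1$, $f_k$ is absolutely continuous on $\mathbb R$, $\int|f_k'|\le L$, and $|\phi_k(t)|\le L(1+|t|)^{-\beta}$, where $\beta>3/2$. Also $f(0)\ge\delta$.

**Assumption 7** $|\psi|\ge\underline\psi$ for a positive continuous function $\underline\psi$.

Unlike Theorem 1, Assumption 6 rules out a jump in $g$ at the threshold. Assumption 7 allows asymmetric errors with any rate of decay of $\psi$.

## 3.2 Comparison with the Known-Error Estimator

For a bandwidth $h=h_n$, put

$$\sigma_n^2=\frac1n\int_{-T}^T\frac{dt}{|\psi(t)|^2},\qquad \tau_n^2=\sum_{k=0}^1\int_{|t|>T}|\phi_k|^2dt,\qquad \rho_n=\sigma_n+\tau_n.$$

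Here $\sigma_n$ is the usual noise level of known-error deconvolution, and $\tau_n$ is the truncation bias in $L^2$.

**Theorem 3** *Let Assumptions 1, 2 and 4–7 hold. Suppose that $h_n\to0$ and*

$$\eta_n=\frac{T(\ln n/n)^{1/2}}{\inf_{|t|\le T}|\psi(t)|}\to0.\tag{8}$$

*Then (6) has a unique minimizer with probability tending to one and, for every $\epsilon>0$,*

$$\sup_{x_0:\,f(x_0)\ge\epsilon}|\hat g(x_0)-g^\circ(x_0)|=o_p(\rho_n)+O_p(T\sigma_n\rho_n).\tag{9}$$

*This remains true if the model varies with $n$ while $\delta,L,\beta$ and $\underline\psi$ stay fixed.*

The difference is thus $o_p(\rho_n)$ whenever $T\sigma_n\to0$. The reason is that the error in $\hat u$ is concentrated at high frequencies, where it multiplies the small quantities $\phi_k$.

## 3.3 Rate of convergence in probability

Fix $a>0$, $\beta\ge2$ and $x_0$. Let $\mathcal P$ be the class of models that satisfy Assumptions 1, 2, 5 and 6, with $|\psi(t)|\ge\delta(1+|t|)^{-a}$ and $f(x_0)\ge\delta$. Put

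$$r_n=n^{-(\beta-1)/(2\beta+2a-1)}.$$

**Theorem 4** *(i) Under Assumption 4, with $h_n=n^{-1/(2\beta+2a-1)}$, we have $\hat g(x_0)-g(x_0)=O_p(r_n)$ uniformly over $\mathcal P$.*

*In (ii) and (iii), let $\delta$ be sufficiently small and $L$ sufficiently large.*

*(ii) If $x_0\ne0$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\mathcal P}P\left(|\check g-g(x_0)|\ge c\,r_n\right)>0,\tag{10}$$

*where the infimum is over all estimators, even those that know $f$ and $\psi$.*

*(iii) Let $a>1$. Suppose that $d$ is not observed, and that we observe instead $x=x^*+\Delta x$, with $\Delta x$ standard normal and independent of $(y,x^*,\Delta z)$. For estimators based on $(y,x,z)$, with $\psi$ unknown, (10) holds with $(\ln n)^{-\beta/2}$ in place of $r_n$.*

The models used in (iii) have a normal regressor and satisfy all of Schennach's identifying assumptions. A logarithmic rate in her Example 3 is therefore unavoidable with her data. Replacing the second measurement by the bit removes it.

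## 3.4 Asymptotic Normality

**Assumption 8** $t^a\psi(t)\to c_\psi\ne0$ as $t\to+\infty$, for some $a>0$. The function $E[1+|y|^3\mid z]\,p(z)$ is bounded. The function $V(z)=E[(y-g(x_0))^2\mid z]\,p(z)$ is continuous and positive at $x_0$, and $f(x_0)>0$.

**Theorem 5** *Let Assumptions 1, 2 and 4–8 hold with $\beta>2$. If $nh^{2a+3}\to\infty$ and $nh^{2\beta+2a-1}\to0$, then*

$$(nh^{2a+1})^{1/2}\left(\hat g(x_0)-g(x_0)\right)\xrightarrow{d}N\left(0,\ \frac{V(x_0)\int|t|^{2a}\kappa(t)^2dt}{2\pi|c_\psi|^2f(x_0)^2}\right),\tag{11}$$

*and $g^\circ$ has the same limit. Moreover $(\hat g(x_0)-g(x_0))/\hat s\xrightarrow{d}N(0,1)$, where*

$$\hat s^2=\frac{\sum_j(y_j-\hat g(x_0))^2\hat K(z_j-x_0)^2}{\big(\sum_j\hat K(z_j-x_0)\big)^2}.$$

Standard errors can thus be computed as though the kernel had not been estimated.

# 4 Examples

We revisit the four examples of Schennach (2004), using $\kappa=1_{[-1,1]}$ and maintaining the assumptions of Theorem 3.

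A supersmooth regressor has $|\phi_0|\asymp e^{-\alpha_0|t|^r}$, and a supersmooth error has $|\psi|\asymp e^{-\alpha_\psi|t|^r}$. The ordinarily smooth counterparts are $(1+|t|)^{-\beta_0}$ and $(1+|t|)^{-a}$. In Example 2, $|\phi_1|\le Ce^{-\alpha_1|t|^r}$ with $0<\alpha_1\le\alpha_0$. In the others, Assumption 6 holds with $\beta\ge2$.

| Example | Regressor | Error | Repeated measurement | One bit |
|---|---|---|---|---|
| 1 | supersmooth | supersmooth | $(\ln n)^{-(\beta-1)/r}$ | $(\ln n)^{-(\beta-1)/r}$ |
| 2 | supersmooth | supersmooth | $n^{-\alpha_1/(2\alpha_0+2\alpha_\psi)+\epsilon}$ | $n^{-\alpha_1/(2\alpha_1+2\alpha_\psi)+\epsilon}$ |
| 3 | supersmooth | ordinary | $(\ln n)^{-(\beta-1)/r}$ | $n^{-(\beta-1)/(2\beta+2a-1)}$ |
| 4 | ordinary | ordinary | $n^{-(\beta-1)/(2\beta_0+2a+4)}$ | $n^{-(\beta-1)/(2\beta+2a-1)}$ |

The fourth column gives the upper bounds implied by her Theorem 2 with $\gamma_r=1$. For Example 4, this differs from the entry printed in her Table 1.

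The last column follows from Theorem 4 and Equation (18) in the Appendix. In Example 1 we take $T^r=\ln n/(4\alpha_\psi)$, and in Example 2 we take $T^r=\ln n/(2\alpha_1+2\alpha_\psi)$.

Her third simulation design has a standard normal regressor, a Laplace error and a piecewise linear $g$, so that $a=\beta=2$. With the threshold at the mean, Theorem 2(iii) verifies Assumption 2. The rate improves from $(\ln n)^{-1/2}$ to $n^{-1/7}$.

# 5 A Logistic Indicator

Identification does not require a sharp threshold. Replace the last equation of (2) by

$$d=\frac{e^{\lambda x^*}}{1+e^{\lambda x^*}}+\Delta d,\tag{12}$$

where $\lambda>0$ is unknown. This describes a yes-or-no answer given after logistic noise of unknown scale has been added to $x^*$.

Now $\phi_k^-(t)=E[g(x^*)^ke^{itx^*}/(1+e^{\lambda x^*})]$. This function is bounded and continuous on the strip $S_\lambda=\{-\lambda\le\operatorname{Im}t\le0\}$ and analytic inside it. For real $t$,

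$$\phi^+(t)=\phi^-(t-i\lambda).\tag{13}$$

This difference equation takes the place of Schennach's differential equation.

**Theorem 6** *Let Assumption 1 hold with (12), and let $\psi$ vanish on no interval. Suppose that*

*(a) $g$ is monotone and not almost surely constant, and $E[(1+|y|)e^{\theta x^*}]<\infty$ for all $\theta>0$;*

*(b) $|\phi^-(t)|\ge\delta e^{-\gamma|t|}$ on $S_\lambda$, for some $\delta>0$ and $\gamma<2\pi/\lambda$.*

*Then $\lambda$, $g$ and the distributions of $x^*$ and $\Delta z$ are identified among all models satisfying Assumption 1 with (12). If $x^*$ is normal, $\phi_0^-$ has finitely many zeros in $S_\lambda$, and (b) holds unless $\phi_1^-$ vanishes at one of them.*

# 6 Conclusion

Under the conditions given above, knowing on which side of a threshold the true regressor lies identifies a nonparametric errors-in-variables regression. In the ordinarily smooth setting of Theorem 5, it delivers the same first-order performance as deconvolution with a known error distribution. Convergence rates for the logistic indicator, misclassification at unknown constant rates, and finite-sample behavior remain to be studied.

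# A Proofs

Throughout, $C$ and $c$ denote positive constants that may change from line to line, unless otherwise defined. We repeatedly use the following consequence of Schwarz reflection: a function analytic in a half-plane or strip that extends continuously by zero to a boundary line vanishes identically.

**Proof of Theorem 1.** Mark the competing model with tildes. Let $\Phi=(\phi^+,\phi^-)$, which has no real zero. By (3), $\tilde\psi\tilde\Phi=\psi\Phi$. Wherever $\psi\neq0$, we have $\tilde\psi\ne0$, and the continuous function $Q=\langle\tilde\Phi,\Phi\rangle/|\Phi|^2$ equals $\psi/\tilde\psi$. By density,

$$\tilde\Phi=Q\Phi,\qquad \psi=Q\tilde\psi\quad\text{on }\mathbb R,\qquad Q(0)=1.\tag{14}$$

For any two components $j,l$, the function $\tilde\phi_j^+\phi_l^+-\tilde\phi_l^+\phi_j^+$ vanishes on $\mathbb R$, and hence on $\mathbb C^+$. We can therefore extend $Q$ to $\mathbb C^+$ as $\tilde\phi_j^+/\phi_j^+$, using at each point any nonzero component of $\phi^+$. The extension is continuous, and analytic in the interior. By Assumption 2,

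$$|Q|=|\tilde\phi^+|/|\phi^+|\le C(1+|t|).$$

The same construction applies to $\mathbb C^-$. By Morera's theorem $Q$ is entire, and by Liouville's theorem $Q(t)=1+bt$ for some $b\in\mathbb C$.

For $\pm\theta\ge0$, we have $\tilde\phi_0^\pm(i\theta)\ge0$. We also have $\phi_0^\pm(i\theta)>0$, because Assumption 2 gives each half-line positive probability. Thus $1+ib\theta\ge0$ for every real $\theta$, which forces $b=0$.

Hence $\tilde\psi=\psi$ and $\tilde\phi_k=\phi_k$. Uniqueness of Fourier transforms completes the proof. ∎

**Proof of Theorem 2.** (i) For $t\in\mathbb C^+$, integration by parts gives

$$-it\phi_0^+(t)=f(0+)+\int_0^\infty e^{itv}f'(v)\,dv.\tag{15}$$

The integral tends to zero as $|t|\to\infty$ in $\mathbb C^+$, as is seen by approximating $f'$ in $L^1$ by step functions. Likewise $it\phi_0^-(t)\to f(0-)$ in $\mathbb C^-$. The bound in Assumption 2 therefore holds outside a compact set, and (i) follows by continuity.

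(ii) Let $Z^\pm$ be the zero set of $\phi_0^\pm$ in $\mathbb C^\pm$. It is compact and avoids the imaginary axis. It has zero area, since it is countable off the real line.

Choose nonzero smooth functions $b_\pm\ge0$, with compact supports in $(0,\epsilon)$ and $(-\epsilon,0)$ respectively. Take $\epsilon$ so small that $f$ is bounded below on these intervals and $\epsilon|t|<1$ on $Z^\pm$. The transforms $B_\pm$ of $b_\pm$ then have positive real part on $Z^\pm$.

Put $b=b_++b_-$, $\gamma_1=b/f$ and $\gamma_2=b'/f$, with $\gamma_1=\gamma_2=0$ off the support of $b$. The perturbation adds $(\epsilon_1-i\epsilon_2t)B_\pm(t)$ to $\phi_1^\pm(t)$. So $t\in Z^\pm$ is a common zero exactly when

$$\epsilon_1-i\epsilon_2t=-\phi_1^\pm(t)/B_\pm(t).$$

Since $\operatorname{Re}t$ is bounded away from zero on $Z^\pm$, this has one real solution $(\epsilon_1,\epsilon_2)$. The solution is a Lipschitz function of $t\in Z^\pm$, because $E|yx^*|<\infty$. The image of $Z^\pm$ is therefore compact and null.

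(iii) Let $q(v)=f(c+v)$ for $v>0$. For $t\in\mathbb C^+\setminus\{0\}$,

$$-it\int_0^\infty e^{itv}q(v)\,dv=\int_0^\infty(1-e^{itv})(-q'(v))\,dv.$$

The right side has positive real part. Thus $E[1(x^*>c)e^{itx^*}]$ has no zero in $\mathbb C^+$. By reflection, $\phi_0^-$ has none in $\mathbb C^-$. Now apply (i), whose proof allows a vector $y$.

(iv) By reflection, we may suppose that $\phi^+(t_0)=0$ with $\operatorname{Im}t_0>0$. Write $f_k=g^kf$, let $f_k^\pm$ be its restrictions to the half-lines, and let $f_\Delta$ be the density of $\Delta z$. For small $\zeta\in\mathbb C$, define

$$r(v)=\operatorname{Re}(\zeta e^{-it_0v})1(v<0),\qquad q=\delta_0+r,\qquad q_0=1+\textstyle\int r,$$

where $\delta_0$ is the unit mass at zero.

The function $f_k^-*q$ vanishes on $(0,\infty)$. For $v<0$,

$$(f_k^+*q)(v)=\operatorname{Re}\left(\zeta e^{-it_0v}\phi_k^+(t_0)\right)=0.$$

Since $r$ decays exponentially, the tail condition gives $f*|r|\le C|\zeta|f$ and $f_\Delta*|r|\le C|\zeta|f_\Delta$. For small $\zeta$, it follows that

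$$\tilde f=\frac{f*q}{q_0},\qquad \tilde f_\Delta=q_0\,f_\Delta*\sum_{j\ge0}(-r)^{*j}$$

are probability densities, and that $\tilde g=(f_1*q)/(f*q)$ takes values in $[0,1]$.

Draw $\tilde x^*$ and $\Delta\tilde z$ independently from these densities. Given both, let $\tilde y$ be Bernoulli with mean $\tilde g(\tilde x^*)$. The support properties above give $\tilde f_k^\pm=f_k^\pm*q/q_0$. Hence $\tilde f_k^\pm*\tilde f_\Delta=f_k^\pm*f_\Delta$, and the two models generate the same distribution of $(y,d,z)$.

Suppose that $\tilde g=g$ almost everywhere for both $\zeta=\epsilon$ and $\zeta=i\epsilon$. With $I_k(v)=\int_v^\infty e^{it_0s}f_k(s)\,ds$, this implies $I_1=gI_0$ off the origin. Differentiating gives $g'I_0=0$ almost everywhere. The zeros of $I_0$ on each open half-line are isolated, since $I_0'=-e^{it_0v}f\ne0$. So $g$ is constant on each half-line, a contradiction.

The hypotheses of (iv) can be met. For a narrow smooth bump $b$, the transform of $b(v-1)+2b(v-2)$ vanishes at $\pi+i\ln2$. By Rouché's theorem, $\phi_0^+$ retains a nearby zero $t_0$ when a small Student component is mixed in. The equation $\phi_1^+(t_0)=0$ then imposes only two real linear constraints on $g-1/2$. ∎

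**Proof of Proposition 1.** Let $a^\pm=(1\mp it)\phi_0^\pm$, so that $G=a^+/a^-$. By (15) and its reflection, $a^\pm\to f(0\pm)>0$ at infinity in $\mathbb C^\pm$. The argument principle gives the first claim.

If there are no zeros, $a^\pm$ has a bounded analytic logarithm in its half-plane. The kernel in (5) equals $(s-t)^{-1}-(s-i)^{-1}$ and is $O(|s|^{-2})$. Close the contour upward for $\ln a^+$, and downward for $\ln a^-$ and for any additive constant. The exponent in (5) then equals $\ln a^+(t)-\ln a^+(i)$. ∎

We now prepare for Theorem 3 and work under its assumptions. Let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, with squares summed over components. Write

$$\omega(t)=(1+t^2)^{1/2},\qquad \|Q\|_*=\|Q/\omega\|,\qquad 1_R=1_{[-R,R]}.$$

The operators $P_+$ and $P_-=I-P_+$ are the orthogonal projections onto the Hardy spaces $H^2_\pm$ of the two half-planes. Off the support of $F$,

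$$P_+F(t)=\frac1{2\pi i}\int\frac{F(s)}{s-t}\,ds.\tag{16}$$

For $\|Q\|_*<\infty$, define $\ell(Q)=\int_{-1}^1(1-|t|)Q\phi_0\,dt$ and $AQ=(A_0Q,A_1Q)$, where

$$A_kQ=P_+[Q\phi_k]-Q\phi_k^+=P_+[Q\phi_k^-]-P_-[Q\phi_k^+].$$

Integration by parts as in (15) shows that $a_k^\pm=(1\mp it)\phi_k^\pm$ is bounded by $C$ on $\mathbb C^\pm$. Hence $\|AQ\|+|\ell(Q)|\le C\|Q\|_*$. In Lemmas 1–3 and the proof of Theorem 3, the constants $C$ depend only on $\delta,L,\beta$ and $\kappa$.

**Lemma 1** *We have $1/C\le\ell(1)\le1$ and $\|Q\|_*\le C(\|AQ\|+|\ell(Q)|)$.*

**Proof.** The corona theorem (Carleson (1962)) states the following. If $a_0,a_1$ are analytic in a half-plane and $0<c_1\le|a_0|+|a_1|\le c_2$, then there are analytic $W_0,W_1$ with $W_0a_0+W_1a_1=1$, bounded by a constant depending only on $c_1,c_2$. By Assumption 2, it applies to both pairs $(a_0^\pm,a_1^\pm)$.

Put $q_\pm=Q/(1\mp it)$. Then $q_+=\sum_kW_k^+Q\phi_k^+$ almost everywhere. Multiplication by $W_k^+$ preserves $H^2_+$, so

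$$P_-q_+=\sum_kP_-\left[W_k^+\,P_-[Q\phi_k^+]\right].$$

The two terms in the second expression for $A_kQ$ are orthogonal. Hence $\|P_-q_+\|\le C\|AQ\|$. In the same way, $\|P_+q_-\|\le C\|AQ\|$.

Let $B=(1+it)/(1-it)$. This function has modulus one on $\mathbb R$, and $q_+=Bq_-$. The space $BH^2_+$ consists of the functions in $H^2_+$ that vanish at $i$. Therefore

$$L^2=H^2_-\oplus\operatorname{span}\{(1-it)^{-1}\}\oplus BH^2_+.$$

The projection of $q_+$ onto the last summand is $BP_+q_-$. Thus, for some $\zeta\in\mathbb C$,

$$\|Q-\zeta\|_*^2=\|P_-q_+\|^2+\|P_+q_-\|^2\le C\|AQ\|^2.$$

Next, $\ell(1)=E[\sin^2(x^*/2)/(x^*/2)^2]\le1$. It is bounded below because $f(0)\ge\delta$ and the bound on $\phi_0$ gives $f$ a fixed modulus of continuity. It follows that $|\zeta|\le C(|\ell(Q)|+\|Q-\zeta\|_*)$. Since $\|1\|_*<\infty$, the lemma follows. ∎

**Lemma 2** *For $R\ge1$ and $R'\ge2R$:*

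*(a) $\|A[1_RQ]-1_RAQ\|\le CR^{-1/2}\|Q\|_*$;*

*(b) $\|1_RP_+F\|\le\|1_{R'}F\|+C(R/R')^{1/2}\|F\|$ for every $F\in L^2$.*

**Proof.** (a) Let $F=Q\phi_k$. The $k$-th component of the difference is

$$(1-1_R)P_+F-P_+[(1-1_R)F].$$

By Assumption 6, $\|(1-1_{R/2})F\|\le CR^{1-\beta}\|Q\|_*$. It remains to bound $(1-1_R)P_+[1_{R/2}F]$. We have $\int|F|\le\|\omega\phi_k\|\,\|Q\|_*\le C\|Q\|_*$. By (16), the remaining function is at most $C\|Q\|_*/|t|$ on $|t|>R$, which gives (a).

(b) By (16) and the Cauchy–Schwarz inequality, $|P_+[(1-1_{R'})F]|\le CR'^{-1/2}\|F\|$ on $[-R,R]$. Also $\|P_+[1_{R'}F]\|\le\|1_{R'}F\|$. ∎

**Lemma 3** *Let $e_k=1_T(\hat m_k-m_k)/\psi$ and $e_k^+=1_T(\hat m_k^+-m_k^+)/\psi$. Each of these functions $e$ satisfies $\|e\|=O_p(\sigma_n)$ and $\sup\omega|e|=O_p(\eta_n)$. For fixed $R$, $\|1_Re\|=o_p(\sigma_n)$.*

**Proof.** Each sample moment has variance at most $C/n$. This gives the first claim. It also gives $\|1_Re\|=O_p(n^{-1/2})$, which is $o_p(\sigma_n)$ because $\sigma_n^2\ge2T/n$.

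By (8), $T\le n$ eventually. Let $w$ be $y^k$ or $y^kd$, and consider $n^{-1}\sum_jw_je^{itz_j}-E[we^{itz}]$ on a grid of mesh $1/n$ in $[-n,n]$. Symmetrize, and apply the sub-Gaussian maximal inequality conditionally on the data. The expected maximum modulus is at most $C(E[w^2]\ln n/n)^{1/2}$.

The process has a Lipschitz constant with expectation at most $2E|wz|$. Its supremum over $[-n,n]$ is therefore $O_p((\ln n/n)^{1/2})$, which gives the second claim. ∎

**Proof of Theorem 3.**

*Step 1: invertibility.* Substitute $u=Q/\psi$, with $Q$ supported in $[-T,T]$. The criterion (6) becomes $\|\hat DQ-(0,1)\|^2$, where

$$\hat DQ=\left(\Big(1_T\big(A_kQ+P_+[Qe_k]-Qe_k^+\big)\Big)_{k=0,1},\ \ \ell(Q)+\int_{-1}^1(1-|t|)Qe_0\,dt\right)$$

takes values in $(L^2)^2\oplus\mathbb C$. Let $DQ=(AQ,\ell(Q))$. Lemma 2(a) with $R=T$ and Lemma 3 give

$$\|\hat DQ-DQ\|\le\varepsilon_n\|Q\|_*,\qquad \varepsilon_n=CT^{-1/2}+O_p(\eta_n)=o_p(1),$$

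simultaneously for all such $Q$. By Lemma 1, with probability tending to one,

$$\|Q\|_*\le C\|\hat DQ\|\quad\text{for all }Q\text{ supported in }[-T,T].\tag{17}$$

We work on this event. The operator $\hat D$ is bounded and bounded below, so there is a unique minimizer $\hat Q=\hat u\psi$.

*Step 2: size of the error.* Put $c_0=1/\ell(1)$, $\Delta=\hat Q-c_01_T$ and $r=(0,1)-\hat D[c_01_T]$. Since $P_+\phi_k=\phi_k^+$, the function components of $r$ are

$$-c_01_T\left(P_+[e_k-(1-1_T)\phi_k]-e_k^+\right).$$

Its scalar component is $-c_0\int_{-1}^1(1-|t|)e_0\,dt$. Thus $\|r\|=O_p(\rho_n)$.

The vector $\hat D\Delta$ is the orthogonal projection of $r$ onto the range of $\hat D$. Consequently

$$\|\hat D\Delta\|\le\|r\|,\qquad \|\hat D\Delta-r\|\le\|r\|,\qquad \|\Delta\|_*\le C\|r\|.$$

*Step 3: the error is negligible at low frequencies.* Fix $R\ge1$. Let $\Pi_R$ multiply the function components by $1_R$ and leave the scalar component unchanged.

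Apply Lemma 2(b) to $F=e_k-(1-1_T)\phi_k$. For fixed $R'$, Lemma 3 gives $\|1_{R'}F\|=o_p(\rho_n)$, while $\|F\|=O_p(\rho_n)$. Since $R'$ is arbitrary, $\|1_RP_+F\|=o_p(\rho_n)$. Lemma 3 also bounds the other terms of $\Pi_Rr$, and we obtain $\|\Pi_Rr\|=o_p(\rho_n)$.

Since $\ell(1_R\Delta)=\ell(\Delta)$, Lemma 2(a) and Step 1 give

$$\|\hat D[1_R\Delta]-\Pi_R\hat D\Delta\|\le C(R^{-1/2}+\varepsilon_n)\|r\|.$$

The residual $\hat D\Delta-r$ is orthogonal to $\hat D[1_R\Delta]$. Hence

$$\begin{aligned}\|\Pi_R\hat D\Delta\|^2&=\langle r,\Pi_R\hat D\Delta\rangle+\langle\hat D\Delta-r,\ \Pi_R\hat D\Delta-\hat D[1_R\Delta]\rangle\\&\le\|\Pi_Rr\|\,\|r\|+C(R^{-1/2}+\varepsilon_n)\|r\|^2.\end{aligned}$$

Applying (17) to $1_R\Delta$ yields

$$\|1_R\Delta\|_*\le CR^{-1/4}\|r\|+o_p(\rho_n).$$

*Step 4: effect on the regression.* Define

$$\hat M_k(x_0)=\frac1n\sum_jy_j^k\hat K(z_j-x_0)=\frac1{2\pi}\int\kappa(ht)\,\hat Q\,(\phi_k+e_k)\,e^{-itx_0}dt.$$

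Let $M_k^\circ$ be the same integral with $\hat Q$ replaced by one. Splitting the integral at $|t|=R$ and using the Cauchy–Schwarz inequality,

$$\begin{aligned}\sup_{x_0}|\hat M_k-c_0M_k^\circ|&\le C\|1_R\Delta\|_*+CR^{3/2-\beta}\|\Delta\|_*+CT\|e_k\|\,\|\Delta\|_*\\&\le C(R^{-1/4}+R^{3/2-\beta})\|r\|+o_p(\rho_n)+CT\|e_k\|\,\|r\|.\end{aligned}$$

As $R$ is arbitrary, the left side is $o_p(\rho_n)+O_p(T\sigma_n\rho_n)$. This tends to zero, because $T\sigma_n^2=O(\eta_n^2)$ and $T\tau_n=O(T^{3/2-\beta})$.

Finally,

$$\sup|M_k^\circ-f_k|\le Ch^{\beta-1}+CT^{1/2}\|e_k\|=o_p(1).$$

On $\{f\ge\epsilon\}$, the numerators of $\hat g=\hat M_1/\hat M_0$ and $g^\circ=M_1^\circ/M_0^\circ$ are thus bounded, and their denominators are bounded away from zero, with probability tending to one. The factor $c_0\in[1,C]$ cancels, and (9) follows.

Apart from $\sigma_n,\tau_n,\eta_n$, all bounds depend on the model only through $\delta,L,\beta$ and $\underline\psi$. This proves the last assertion. ∎

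**Proof of Theorem 4.** (i) Assumption 5 and Plancherel's theorem give

$$\operatorname{Var}M_k^\circ(x_0)\le L\|K^\circ\|^2/n\le C\sigma_n^2.$$

Under the hypotheses of Theorem 3, if $T\sigma_n=O(1)$ and $f(x_0)\geq\delta$, it follows that

$$\hat g(x_0)-g(x_0)=O_p\Big(\rho_n+\sum_k\int|1-\kappa(ht)|\,|\phi_k(t)|\,dt\Big).\tag{18}$$

With the stated bandwidth, $\sigma_n\le Ch^{\beta-1}$, $\tau_n\le Ch^{\beta-1/2}$ and $\eta_n\le Ch^{\beta-3/2}(\ln n)^{1/2}$. Since $\beta\ge2$, we have $T\sigma_n=O(1)$. So (18) is $O_p(h^{\beta-1})=O_p(r_n)$ along every sequence in $\mathcal P$, which proves uniformity.

(ii) We adapt the two-point argument of Fan & Truong (1993) to allow for $d$. By symmetry, let $x_0>0$. Take $\Delta d=0$, $y\in\{-1,1\}$ and

$$f(v)=\frac{2}{\pi(1+v^2)^2},\qquad \psi(t)=\tfrac12(1+|t|)e^{-|t|}+\tfrac12(1+t^2)^{-a/2}.$$

The error density $f_\Delta$ is an equal mixture of $f$ and the density of a difference of two independent gamma variables. Also $|\psi^{(l)}(t)|\le C|t|^{-a}$ for $l\le2$.

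Let $H$ be smooth and compactly supported, with $H(0)=1$ and with vanishing moments of orders $0,\dots,\lceil a\rceil+2$. Its transform $\mathcal H$ satisfies $|\mathcal H^{(l)}(s)|\le C|s|^a/(1+|s|)$ for $l\le2$.

With $h$ as in (i), compare $g=0$ with $g=b/f$, where

$$b(v)=\epsilon h^{\beta-1}H\big((v-x_0)/h\big).$$

The transform of $b$ is at most $C\epsilon(1+|t|)^{-\beta}$ in modulus. Assumption 2 holds through $\phi_0^\pm$ alone, by the proof of Theorem 2(iii). For large $n$, both models therefore belong to $\mathcal P$, and $b$ is supported in $(0,\infty)$.

The density of $z$ on $\{d=1\}$ is $p_+=(f1_{(0,\infty)})*f_\Delta$, which is at least $c(1+(z-x_0)^2)^{-2}$. The $\chi^2$ divergence for one observation is therefore

$$\int\frac{(b*f_\Delta)^2}{p_+}\le C\epsilon^2h^{2\beta}\left\|(1-\partial_t^2)[\mathcal H(ht)\psi(t)]\right\|^2\le C\epsilon^2h^{2\beta+2a-1}=\frac{C\epsilon^2}n.$$

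For small $\epsilon$, the total variation distance between the two samples is at most $1/2$. The values of $g(x_0)$ differ by $\epsilon r_n/f(x_0)$, which proves (10).

(iii) Let $x^*$ be standard normal and $y\in\{-1,1\}$, and take $f_\Delta$ from (ii). Since $a>1$, $f_\Delta\asymp(1+v^2)^{-2}$.

Put $S=20(\ln n)^{1/2}$. Choose a smooth, even, compactly supported $\chi$ with values in $[0,1]$, equal to zero on $|s|\le1/4$ and to one on $1/2\le|s|\le3/2$. Let $k_S$ have transform $\chi(t/S)$. Then $\int k_S=0$, and $|f_\Delta*k_S|\le Cf_\Delta$ uniformly in $n$.

Let $g_1(v)=\epsilon S^{-\beta}\cos(S(v-x_0))$. For a small fixed $\nu>0$, compare the following pairs of regression function and error density:

$$\big((1+\nu)g_1,\ f_\Delta\big)\qquad\text{and}\qquad\big(g_1,\ f_\Delta+\nu f_\Delta*k_S\big).$$

The second error has characteristic function $\psi(t)(1+\nu\chi(t/S))\ge\psi(t)$. The transform of $g_1f$ consists of two Gaussian bumps of height $\epsilon S^{-\beta}/2$ centered at $\pm S$. Together with Theorem 2(iii), this shows that both models belong to $\mathcal P$.

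The law of $x$ is the same in both models. Given $x$, the density $N_x$ of $x^*$ is normal with mean $x/2$ and variance $1/2$. The two conditional densities of $(y,z)$ given $x$ differ by

$$\frac\nu2\,f_\Delta*\Big(-k_S*N_x+y\big[g_1N_x-k_S*(g_1N_x)\big]\Big).$$

Translate by $x/2$. The transform of $k_S*N_x$ becomes $\chi(t/S)e^{-t^2/4}$. The transform of the bracket becomes a combination, with bounded coefficients, of $(1-\chi(t/S))e^{-(t\pm S)^2/4}$. These functions and their derivatives have $L^2$ norms at most $Ce^{-S^2/100}$.

A function with transform $F$ has $L^1$ norm at most $C(\|F\|+\|F'\|)$. The total variation distance between the samples is therefore at most $Cne^{-S^2/100}\to0$. The values of $g(x_0)$ differ by $\nu\epsilon S^{-\beta}$, which proves (iii). ∎

**Proof of Theorem 5.** We have $\sigma_n\asymp(nh^{2a+1})^{-1/2}$. The bandwidth conditions imply $T\sigma_n\to0$, $\tau_n=o(\sigma_n)$ and (8). By Theorem 3, it suffices to prove (11) for $g^\circ$. This calculation is standard (see Fan & Masry (1992)).

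Write

$$g^\circ(x_0)-g(x_0)=\frac{n^{-1}\sum_jU_j}{M_0^\circ(x_0)},\qquad U_j=(y_j-g(x_0))K^\circ(z_j-x_0).$$

Here $M_0^\circ(x_0)\to f(x_0)$ in probability, and $E[U_j]=O(h^{\beta-1})=o(\sigma_n)$.

By dominated convergence and Plancherel's theorem, $h^{a+1}K^\circ(h\,\cdot)$ converges in $L^2$ to a function with squared norm

$$\Gamma=\frac{\int|t|^{2a}\kappa(t)^2dt}{2\pi|c_\psi|^2}.$$

As $V$ is bounded and is continuous at $x_0$, $h^{2a+1}E[U_j^2]\to V(x_0)\Gamma$. Also $\sup|K^\circ|\le Ch^{-a-1}$, so $E|U_j|^3\le Ch^{-3a-2}$. The Lyapunov ratio is $O((nh)^{-1/2})\to0$. This proves (11), and also shows that $n^{-1}\sum_jU_j^2/E[U_j^2]\to1$ in probability.

For the standard error, Step 2 of the proof of Theorem 3 gives

$$\sup|\hat K-c_0K^\circ|\le C\|\Delta\|_*\,Tn^{1/2}\sigma_n=o_p(h^{-a-1/2}),$$

since $T\rho_n\to0$. Moreover $n^{-1}\sum_jK^\circ(z_j-x_0)^2=O_p(h^{-2a-1})$, and $\hat g(x_0)$ is consistent. The triangle inequality for the empirical $L^2$ norm now yields $nh^{2a+1}\hat s^2\to V(x_0)\Gamma/f(x_0)^2$ in probability. ∎

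**Proof of Theorem 6.** Equation (14) holds as before. We first identify $\lambda$. By (a), $\phi^-$ extends analytically to the whole open lower half-plane. For $\theta>0$, let

$$\mu(\theta)=\phi_1^-(-i\theta)/\phi_0^-(-i\theta).$$

This is the mean of $g(x^*)$ when the law of $x^*$ is reweighted by $e^{\theta x^*}/(1+e^{\lambda x^*})$. Its derivative is the covariance of $g(x^*)$ and $x^*$ under that law. By (a), $\mu$ is strictly monotone.

The function $\tilde\phi_1^-\phi_0^--\tilde\phi_0^-\phi_1^-$ vanishes on $\mathbb R$, and hence on $S_{\tilde\lambda}$. Evaluate it at $-i\tilde\lambda$ and use (13) in both models. This gives

$$\mu(\tilde\lambda)=E[yd]/E[d]=\mu(\lambda),$$

so $\tilde\lambda=\lambda$.

As in the proof of Theorem 1, (b) lets us extend $Q$ to $S_\lambda$, with $|Q|\le Ce^{\gamma|t|}$. By (13) and (14), $Q(t-i\lambda)=Q(t)$ for real $t$. By Morera's theorem, $Q$ extends to an entire function of period $i\lambda$, so that

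$$Q(t)=\sum_{j\in\mathbb Z}c_je^{2\pi jt/\lambda}.$$

Integrating over a period on the line $\operatorname{Re}t=s$ gives $|c_j|\le Ce^{\gamma|s|-2\pi js/\lambda}$ for every real $s$. Thus $c_j=0$ for $j\ne0$, and $Q\equiv1$.

Finally, let $f$ be a normal density. In the integral $\phi_0^-(t)=\int e^{itv}f(v)(1+e^{\lambda v})^{-1}dv$, move the contour to $\operatorname{Im}v=2\pi/\lambda$. It crosses one pole, at $i\pi/\lambda$. Uniformly in $S_\lambda$, as $\operatorname{Re}t\to+\infty$,

$$\phi_0^-(t)=-\frac{2\pi i}\lambda f(i\pi/\lambda)\,e^{-\pi t/\lambda}+O\left(e^{-2\pi\operatorname{Re}t/\lambda}\right).$$

The leading coefficient is nonzero, and $|\phi_0^-(-\bar t)|=|\phi_0^-(t)|$. So (b) holds with $\gamma=\pi/\lambda$ outside a compact set. The entire function $\phi_0^-$ has finitely many zeros in that set, which proves the last claim. ∎
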